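# The Blessings of Odd Walks: An Exact Identification Criterion for Multiple Treatments and Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments and outcomes share an unobserved confounder, some of them can serve as proxies for the effects of the others. Wu et al. (2023) gave a sufficient condition for identification, assuming conditional independence among all treatments and among all outcomes. We remove both structural assumptions and give a necessary and sufficient condition. Join two observed variables when they are independent given the confounder and the remaining treatments. Under completeness and bridge conditions, an effect is identified exactly when each intervened treatment is joined to the outcome by a walk of odd length. If the graph is only known to lie in a family, the same criterion applies to every intersection of two members. The confounder takes values in an arbitrary space, and the model is nonparametric. In the model of Wu et al. with at least five observed variables, one known missing arrow anywhere identifies every effect. If only the number of missing arrows is known, a strict majority is necessary and sufficient. We also characterize when the distribution of confounder-specific responses is identified.

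## 1 Introduction

Unobserved confounding is a central obstacle to learning causal effects from observational data. Proximal causal learning addresses it with two proxies of the confounder, linked by an integral equation (Miao et al., 2018a; Cui et al., 2023). The difficulty is to find two variables with the required exclusion restrictions.

Wu et al. (2023) observed that studies with *multiple treatments and multiple outcomes* often contain such a pair. In intensive care, for instance, several drugs are given and several indicators are monitored, and some drug may leave some indicator unchanged. Their main theorem identifies an effect when a missing treatment–outcome arrow lies in one of three positions relative to that effect.

This leaves three questions. Which effects are identified when no proxy pair exists? What happens if drugs are co-prescribed, or if indicators share measurement errors? How much must be known about the graph in advance?

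We answer these questions with one criterion. A proxy pair $(W,Z)$ for the effect of $A$ on $Y$ provides three conditional independences, which form the walk $A-W-Z-Y$. We show that any walk of odd length through sufficiently informative variables can be used instead. The walk may revisit variables, including the treatment under study. Conversely, when there is no such walk, identification fails even for linear Gaussian models.

**Contributions.**

1. We prove an exact identification criterion that allows dependent treatments, dependent outcomes and an unknown graph (Theorem 4.4).
2. We show that the distribution of confounder-specific responses is identified exactly when the relevant component also contains an odd cycle (Theorem 4.6).
3. We replace the null-proxy assumption of Wu et al. by a necessary and sufficient one, and give a condition under which their causal graph is itself identified (Corollary 4.7).

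## 2 Related works

**Multiple Treatments or Multiple Outcomes.** Wang and Blei (2019, 2021), Miao et al. (2022) and Saha et al. (2026) study several treatments and one outcome. Zhou et al. (2020) use three conditionally independent outcomes and a restriction on confounder–treatment interaction. With several of each, S. Kang et al. (2023) derive bounds under factor models. Miao (2025) obtains nonparametric identification with an unknown sparse graph and no independence assumptions among treatments or outcomes. That paper and Wu et al. (2023) are the closest to ours. For a single treatment, both graphical conditions guarantee a walk of length three (Remark 4.5).

**Proximal Causal Learning.** Each step along our walks adapts the bridge argument of Miao et al. (2018a). Bridges have been nested in longitudinal and general graphical models (Ying et al., 2023; Shpitser et al., 2023), and an outcome with a known effect can replace a negative control (Miao et al., 2018b). We let treatments enter the chain through likelihood ratios, so that a treatment can be held fixed and act as a proxy at once. Comparing two candidate sets of exclusions is a familiar device from invalid instruments (H. Kang et al., 2016). Yu et al. (2025) treat invalid proxies under different bridge conditions.

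**Identifiability of Latent Variable Models.** Odd cycles govern the identification of a Gaussian single-factor model with correlated errors (Stanghellini, 1997; Vicard, 2000; Leung et al., 2016). The parity idea, and the sign changes and rescalings in our counterexamples, come from this literature. Stanghellini and Vantaggi (2013) study local identification with a binary hidden variable. Nonparametric results typically use three mutually conditionally independent measurements (Hu and Schennach, 2008; Allman et al., 2009; Deaner, 2023; Guo et al., 2026). Our results use pairwise independences only, and the graph may have no triangle.

## 3 Multiple treatments and multiple outcomes

**Problem setup and notation.** We observe treatments $\mathbf A=(A_1,\dots,A_I)$ and outcomes $\mathbf Y=(Y_1,\dots,Y_J)$. Each takes values in a Polish space, such as $\mathbb R^n$ or a finite set. Let $\mathcal V$ be the set of these $I+J$ variables. The confounder $U$ has law $\mu$ on an arbitrary measurable space. Observed covariates are conditioned on throughout. We write $a[i{:}x]$ for the vector $a$ with its $i$th entry replaced by $x$.

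**Assumption 3.1 (Shared confounding).** We have $\mathbf Y(a)\perp\mathbf A\mid U$. A Markov kernel $\kappa(\cdot\mid u,a)$ gives both the law of $\mathbf Y(a)$ given $U=u$ and the law of $\mathbf Y$ given $(U,\mathbf A)=(u,a)$.

Let $\kappa_k$ be the $k$th marginal of $\kappa$.

**Assumption 3.2 (Positivity and continuity).** Given $U=u$, the treatments have a jointly measurable density $p(a\mid u)\in(0,\infty)$ with respect to a fixed $\sigma$-finite product measure of full support. Put
$$p(a)=\int p(a\mid u)\,\mu(du),\qquad \pi_a(du)=\frac{p(a\mid u)}{p(a)}\mu(du),$$
$$P_a=\int\kappa(\cdot\mid u,a)\,\pi_a(du),\qquad \ell_{a,b}(u)=\frac{p(b\mid u)}{p(a\mid u)}.$$
The function $p$ is finite and continuous, and $a\mapsto P_a$ is weakly continuous. For each $a$, the map $b\mapsto\ell_{a,b}$ is continuous into $L^2(\pi_a)$.

Our target is
$$\mathbb P(Y_j\in\cdot\mid \mathrm{do}(a_S))=\int\nu^j_{(a_S,b_{-S}),\,b}\;p(b)\,db,\qquad \nu^j_{a,b}=\int\kappa_j(\cdot\mid u,a)\,\pi_b(du),\tag{1}$$
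for nonempty $S\subseteq[I]$. Here $\nu^j_{a,b}$ is the law of $Y_j(a)$ given $\mathbf A=b$. Treatments outside $S$ keep their natural values. This is the usual intervention when treatments do not cause one another, or when $S=[I]$.

**Definition 3.3 (Independence graph).** A model *respects* an undirected graph $H$ on $\mathcal V$ if every edge $v-w$ satisfies
$$v\perp w\mid U,\ \mathbf A\setminus\{v,w\}.$$
Precisely, the following hold for all treatment values and $\mu$-almost every $u$.

- For $Y_k-Y_l$, the $(k,l)$ marginal of $\kappa(\cdot\mid u,a)$ is a product.
- For $A_i-Y_k$, we have $\kappa_k(\cdot\mid u,a)=\kappa_k(\cdot\mid u,a[i{:}x])$.
- For $A_i-A_l$, we have $\ell_{a,a[i:x][l:z]}=\ell_{a,a[i:x]}\,\ell_{a,a[l:z]}$.

An edge of $H$ thus records an *absent* dependence. Non-adjacent pairs are unrestricted.

**Remark 3.4.** In the model of Wu et al. (2023), the treatments are mutually independent given $U$, and the outcomes are mutually independent given $(U,\mathbf A)$. Let $M\subseteq[I]\times[J]$ be a set of missing arrows. Their model respects the graph $H_M$ consisting of a clique on the treatments, a clique on the outcomes, and the edges $A_i-Y_k$ for $(i,k)\in M$.

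## 4 Identifiability

We first build bridges between arbitrary observed variables and state the main theorem. We then turn to heterogeneous effects and to the model of Remark 3.4. Proofs are in the appendix.

### 4.1 Identification with chains of proxies

Fix a treatment value $a$, and write $\langle\cdot,\cdot\rangle_a$ for the inner product of $L^2(\pi_a)$. Each variable $v$ has *probes* $\varphi$, with *latent images* $K^v_a\varphi\in L^2(\pi_a)$.

- A probe at $Y_k$ is a function with $\int\varphi(y_k)^2\,dP_a<\infty$. Its image is $u\mapsto\int\varphi\,d\kappa_k(\cdot\mid u,a)$.
- A probe at $A_i$ is a compactly supported finite signed measure on the values of $A_i$. Its image is $\int\ell_{a,a[i:x]}\,\varphi(dx)$.

For probes $\varphi,\psi$ at the ends of an edge $v-w$, define
$$
\Gamma^{vw}_a(\varphi,\psi)=\Gamma^{wv}_a(\psi,\varphi)=
\begin{cases}
\displaystyle\int\varphi(y_k)\psi(y_l)\,dP_a, & (v,w)=(Y_k,Y_l),\\[2mm]
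\displaystyle\int\frac{p(a[i{:}x])}{p(a)}\Big(\int\psi(y_k)\,dP_{a[i:x]}\Big)\varphi(dx), & (v,w)=(A_i,Y_k),\\[2mm]
\displaystyle\iint\frac{p(a[i{:}x][l{:}z])}{p(a)}\,\varphi(dx)\psi(dz), & (v,w)=(A_i,A_l).
\end{cases}
$$
The probes and these quantities depend only on the observed law.

**Lemma 4.1.** *Under Assumptions 3.1–3.2, every edge $v-w$ of a respected graph satisfies $\Gamma^{vw}_a(\varphi,\psi)=\langle K^v_a\varphi,K^w_a\psi\rangle_a$.*

Given a walk $v-w-v'$, a probe $h$ at $v'$ is a *bridge* for a probe $\varphi$ at $v$ if
$$\Gamma^{v'w}_a(h,\psi)=\Gamma^{vw}_a(\varphi,\psi)\quad\text{for every probe }\psi\text{ at }w.\tag{2}$$
For three outcomes $Y-Z-W$, this is the usual equation $\mathbb E[\varphi(Y)-h(W)\mid Z,\mathbf A=a]=0$.

A family of probes at $Y_k$ is *determining* if its span is dense in $L^2$ of the law of $Y_k$ given $\mathbf A=a$. A family at a treatment is determining if no nonzero continuous function integrates to zero against all its members.

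Fix a set $\mathcal C\subseteq\mathcal V$ of variables that are assumed informative about $U$. A binary treatment, for example, would be left out of $\mathcal C$ when $U$ is continuous.

**Assumption 4.2 (Completeness and bridges).** For every $a$:

1. For each $w\in\mathcal C$, the images $K_a^w\psi$ are dense in $L^2(\pi_a)$.
2. For each walk $v-w-v'$ in $H$ with $w,v'\in\mathcal C$, the probes at $v$ that have a bridge form a determining family.

Part 1 is ordinary $L^2$ completeness. Part 2 is a solvability condition on the observed law, in the role of the Picard conditions of Wu et al. It follows from part 1 when $U$ is finite. Appendix B verifies both parts for two classes with continuous $U$, one of them nonlinear with confounder–treatment interaction.

**Definition 4.3.** Let $\mathfrak M(H)$ be the class of models that respect $H$ and satisfy Assumptions 3.1, 3.2 and 4.2. Let $\mathcal H$ be a nonempty family of graphs. A quantity is *identified under $\mathcal H$* if any two models in $\bigcup_{H\in\mathcal H}\mathfrak M(H)$ with the same observed law give it the same value. A walk is *admissible* if the vertices at all its interior positions belong to $\mathcal C$. Walks may repeat vertices and edges.

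A known graph corresponds to $\mathcal H=\{H\}$. If $\mathcal C=\mathcal V$, every walk is admissible.

**Theorem 4.4 (Odd-walk criterion).** *Suppose that $|S|=1$ or $Y_j\in\mathcal C$. The following are equivalent.*

*(a) The law of $Y_j$ under $\mathrm{do}(a_S)$ is identified under $\mathcal H$ for every $a_S$.*

*(b) For all $H,H'\in\mathcal H$, possibly equal, and every $i\in S$, the graph $H\cap H'$ contains an admissible walk of odd length from $A_i$ to $Y_j$.*

*If (b) holds, $\nu^j_{a,b}$ is also identified whenever $a_{-S}=b_{-S}$. If (b) fails, the function $a_S\mapsto\mathbb E[Y_j\mid\mathrm{do}(a_S)]$ differs between two linear Gaussian models in the class with the same observed law. Their variables have dimension at most two, and can be taken scalar if $\mathcal C=\mathcal V$.*

Different treatments in $S$ may use different walks, so no variable has to be a valid proxy for all of $\mathbf A_S$. For each pair of graphs, (b) can be checked by breadth-first search over pairs (vertex, parity).

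**Remark 4.5 (Earlier conditions).** For $S=\{i\}$, the three cases of the null-proxy assumption of Wu et al. are the walks
$$A_i-Y_k-Y_l-Y_j,\qquad A_i-A_l-A_m-Y_j,\qquad A_i-A_l-Y_k-Y_j.$$
Miao (2025) assumes that each treatment affects at most $(J-1)/2$ outcomes, and that any two outcomes together have at most $(I-1)/2$ causes. For two such graphs, the first bound gives a common edge $A_i-Y_k$. The second gives a common walk $Y_k-A_l-Y_j$. Hence (b) holds.

Our proof uses Assumption 4.2 only along the chosen walks. For an ordinary proxy pair $(W,Z)$, listed among the outcomes, identifying the mean uses only completeness of $Z$ and a bridge for $\varphi(y)=y$.

### 4.2 Identification of heterogeneous effects

An average effect can hide opposite responses in different latent groups. For bounded measurable $\varphi$, write $m(u,a)=\mathbb E[\varphi(Y_j(a))\mid U=u]$.

**Theorem 4.6 (Odd-cycle criterion).** *Let $\mathcal C=\mathcal V$. The following are equivalent.*

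*(a) The joint law of $\big(m(U,a^1),\dots,m(U,a^n)\big)$ given $\mathbf A=b$ is identified under $\mathcal H$, for all $\varphi$, $n$, $b$ and all $a^1,\dots,a^n$ that agree with $b$ outside $S$.*

*(b) For all $H,H'\in\mathcal H$, the component of $Y_j$ in $H\cap H'$ contains $\mathbf A_S$ and an odd cycle.*

Condition (b) therefore identifies the distribution of the conditional effect $m(U,a^1)-m(U,a^2)$. It holds, for example, when the whole graph is a five-cycle.

### 4.3 Null proxies and causal discovery

**Corollary 4.7.** *Restrict attention to the model of Remark 3.4, with $I,J\ge2$ and $\mathcal C=\mathcal V$. Let $\mathcal H=\{H_M:M\in\mathcal F\}$.*

1. *Suppose $I+J\ge5$. If $M\cap M'\ne\emptyset$ for all $M,M'\in\mathcal F$, then every effect (1), every law in Theorem 4.6 and the causal graph are identified. Otherwise no effect (1) is identified.*
2. *Suppose $I=J=2$. The effect of $\mathbf A_S$ on $Y_j$ is identified if and only if every $M\cap M'$ contains $(i,j)$ or $(3-i,3-j)$, for each $i\in S$.*

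For $I+J\ge5$ and a known graph, **one missing arrow in any position is thus necessary and sufficient for all effects**. If one knows only that at least $k$ arrows are missing, the exact condition is $k>IJ/2$.

For $|S|\ge2$, the first null-proxy case of Wu et al. is worded as requiring one missing arrow. Their proxy condition, however, needs an outcome unaffected by *all* of $\mathbf A_S$. Corollary 4.7 supplies the argument for the weaker wording under Assumption 4.2.

**Remark 4.8 (Dependent treatments).** Suppose $\mathcal C=\mathcal V$, there are $J\ge3$ pairwise conditionally independent outcomes, and the treatments are arbitrarily dependent. By Theorem 4.4, with a known graph, the effect of $\mathbf A_S$ is identified exactly when each treatment in $S$ has some missing arrow.

**Remark 4.9 (A limit to discovery).** For every $M$, Appendix C.4 gives two Gaussian models with the same observed law and *complementary* causal graphs. No edge test can therefore have power against all alternatives in this class without prior restrictions.

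## 5 Estimation

For finite variables the chain of bridges has a closed form. Regard $\Gamma^{vw}_a$ as a matrix, with point masses and indicators as probes.

**Proposition 5.1.** *Consider a model in $\mathfrak M(H)$ with finite variables, and an admissible walk $A_i=v_0,\dots,v_{2n+1}=Y_j$. Suppose $U$ and all interior vertices have the same number of levels, each of positive probability. Then*
$$\mathbb P(Y_j=y\mid\mathrm{do}(a_i))=\sum_{a_{-i}}p(a)\,\mathbf 1^\top\Gamma_a^{v_0v_1}\prod_{q=1}^n\Big[(\Gamma_a^{v_{2q}v_{2q-1}})^{-1}\Gamma_a^{v_{2q}v_{2q+1}}\Big]e_y,\tag{3}$$
*where $p$ is the probability mass function and the product runs from left to right.*

The right side is a rational function of the cell probabilities with nonvanishing denominator. By the delta method, its plug-in estimator is asymptotically normal at the parametric rate.

**Example.** Take three treatments and two outcomes in the model of Remark 3.4, with $A_1\to Y_2$ as the only missing arrow. All three null-proxy cases fail for the effect of $A_1$ on $Y_1$. That effect is nevertheless identified by the walk
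$$A_1-A_2-A_3-A_1-Y_2-Y_1,$$
in which $A_1$ serves as a proxy for its own effect.

## 6 Conclusions and Discussions

Under completeness and bridge conditions, identification from pairwise conditional independences is governed by parity. Odd walks identify interventional laws, and odd cycles identify the distribution of confounder-specific responses. Uncertainty about the graph is handled by intersecting candidate graphs in pairs.

**Limitations and Future Work.** With a continuous confounder, longer walks require more integral equations to be solvable. We have not studied the resulting estimation rates or finite-sample behaviour. Necessity concerns the whole model class, so particular distributions or narrower classes may be identified when (b) fails. Finally, Theorem 4.4 excludes the case $|S|\ge2$ with $Y_j\notin\mathcal C$. There, our proof shows that (b) is necessary, and that it is sufficient when the walks have length at least three and share their last three vertices. We do not give an exact criterion for that case.

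# Appendix

## A Preliminaries

By continuity and full support, the observed law determines $p(a)$ and $P_a$ at every $a$. Each $\pi_a$ has the same null sets as $\mu$, and
$$\ell_{a,b}\,\pi_a=\frac{p(b)}{p(a)}\,\pi_b.\tag{4}$$
In particular, $d\pi_b/d\pi_a\in L^2(\pi_a)$. At an outcome, $K_a^v$ is a contraction between $L^2$ spaces, by Jensen's inequality. At a treatment, $K^v_a\varphi$ is the Bochner integral of a continuous function over a compact set.

When two models are compared, tildes mark the second. Their latent spaces may differ.

## B Regularity condition

**Proposition B.1.** *Assumption 4.2 holds for every respected graph in each of the following cases.*

1. *$U$ is finite, Assumptions 3.1–3.2 hold, and the variables in $\mathcal C$ are complete.*
2. *$U\in\mathbb R^d$, and each $v\in\mathbb R^{n_v}$ has a loading $\lambda_v\in\mathbb R^{d\times n_v}$, of rank $d$ if $v\in\mathcal C$. The pair $(U,\mathbf A)$ has law*
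$$f(a)\exp\Big(u^\top\sum_i\lambda_{A_i}a_i\Big)\mu_0(du)\,da,$$
*and $Y_k(a)=f_k(a)+\lambda_{Y_k}^\top U+\varepsilon_k$. Here $f>0$ and the $f_k$ are continuous, $\varepsilon\perp(U,\mathbf A)$, and $\mu_0$ and $\varepsilon$ have all exponential moments.*
3. *$U\in\mathbb R$, $A_i=g_i(U)+\varepsilon_i$ and $Y_k(a)=f_k(U,a)+\eta_k$. The errors are standard Laplace, independent of one another and of $U$. Each $f_k$ is continuous, and all $g_i$ and $f_k(\cdot,a)$ are smooth diffeomorphisms of $\mathbb R$. Here $\mathcal C=\mathcal V$.*

*In cases 2 and 3, Assumptions 3.1–3.2 also hold.*

*Proof.* By Lemma 4.1, $h$ is a bridge for $\varphi$ whenever their latent images coincide.

**Case 1.** A dense subspace of a finite-dimensional space is the whole space. Hence $K^{v'}_a$ is onto for $v'\in\mathcal C$, and every probe has a bridge.

**Case 2.** Assumption 3.1 is immediate, and Assumption 3.2 follows by dominated convergence. Up to positive constants, the probe $\delta_x$ at $A_i$ has image $\exp(u^\top\lambda_{A_i}(x-a_i))$, and the probe $e^{z^\top y}$ at $Y_k$ has image $\exp(u^\top\lambda_{Y_k}z)$. So at a vertex of $\mathcal C$, every function $e^{\zeta^\top u}$ is an image.

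By uniqueness of Laplace transforms, exponentials span a dense subspace of $L^2$ of any law with all exponential moments. This gives completeness. It also shows that the exponential probes are determining, as the point masses clearly are. All these probes have bridges.

**Case 3.** Assumption 3.1 is immediate. Assumption 3.2 follows from $|\log\ell_{a,b}-\log\ell_{a,b'}|\le\|b-b'\|_1$ and dominated convergence.

Let $\mathcal D$ be the smooth functions on $\mathbb R$ with compactly supported derivative. It is dense in $L^2(\pi_a)$ and invariant under composition with diffeomorphisms. It suffices to find, at each vertex, a determining family whose set of images is $\mathcal D$. Put $L_x(z)=e^{-|z-x|}$, so that $(1-\partial^2)L_x=2\delta_x$.

At $Y_k$, the probe $F-F''$ with $F\in\mathcal D$ has image $F(f_k(u,a))$. A finite signed measure $\rho$ annihilating these probes satisfies $\rho-\rho''=0$, and hence vanishes by Fourier transformation. So the family is determining.

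At $A_i$, take
$$\varphi_F=\tfrac12(1-\partial^2)(FL_{a_i})=F(a_i)\delta_{a_i}-\big(\tfrac12F''L_{a_i}+F'L_{a_i}'\big)\,dz.$$
Since $L_0*\varphi_F=FL_{a_i}$, its image is $F(g_i(u))$. The function $L_x/L_{a_i}$ is Lipschitz, and its derivative has compact support and bounded variation. For its mollifications $F_n\in\mathcal D$, the measures $\varphi_{F_n}$ therefore have bounded total variation and a common compact support. They converge to $\delta_x$ as distributions, hence against every continuous function. So this family is determining too. ∎

## C Identification

### C.1 Proof of Lemma 4.1

For two outcomes, integrate the product form of their conditional law against $\pi_a$.

For an edge $A_i-Y_k$, put $c=a[i{:}x]$. By (4) and the invariance of $\kappa_k$,
$$\langle\ell_{a,c},K_a^{Y_k}\psi\rangle_a=\frac{p(c)}{p(a)}\int K_a^{Y_k}\psi\,d\pi_c=\frac{p(c)}{p(a)}\int\psi(y_k)\,dP_c.$$
The same identity for $|\psi|$ gives integrability. Now integrate against $\varphi(dx)$.

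For an edge $A_i-A_l$, Definition 3.3 and (4) give
$$\langle\ell_{a,a[i:x]},\ell_{a,a[l:z]}\rangle_a=p(a[i{:}x][l{:}z])/p(a).$$
Integrate against $\varphi\otimes\psi$. ∎

### C.2 Proof of Theorem 4.4

**Sufficiency.** Take models in $\mathfrak M(H)$ and $\mathfrak M(H')$ with the same observed law. Both belong to $\mathfrak M(G)$, where $G=H\cap H'$.

Given $g\in L^2(\pi_a)$ and $\tilde g\in L^2(\tilde\pi_a)$, say that $v$ *matches* $(g,\tilde g)$ at $a$ if
$$\Delta_v(\varphi):=\langle K^v_a\varphi,g\rangle_a-\langle\tilde K^v_a\varphi,\tilde g\rangle_a=0\quad\text{for all probes }\varphi\text{ at }v.$$
Each inner product is taken in its own model.

**Lemma C.1.** *Let $v-w-v'$ be a walk in $G$ with $w,v'\in\mathcal C$. If $v'$ matches $(g,\tilde g)$ at $a$, then so does $v$.*

*Proof.* Let $\varphi$ have a bridge $h$. Equation (2) involves only the observed law, so it holds in both models. By Lemma 4.1, $K_a^v\varphi-K_a^{v'}h$ is orthogonal to every $K_a^w\psi$. It vanishes by completeness of $w$, and the same holds in the second model. Hence $\Delta_v(\varphi)=\Delta_{v'}(h)=0$.

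Thus $\Delta_v$ vanishes on a determining family. At an outcome, $\Delta_v$ is a bounded linear functional on $L^2$. At a treatment $A_l$, it is integration against the continuous function
$$x\mapsto\langle\ell_{a,a[l:x]},g\rangle_a-\langle\tilde\ell_{a,a[l:x]},\tilde g\rangle_a.$$
In both cases $\Delta_v=0$. ∎

Say that $v$ *agrees at $(a,b)$* if it matches $(d\pi_b/d\pi_a,\ d\tilde\pi_b/d\tilde\pi_a)$ at $a$. Equivalently, the following object is the same in both models:
$$\nu^k_{a,b}\quad\text{if }v=Y_k,\qquad\qquad z\mapsto\int\ell_{a,a[l:z]}\,d\pi_b\quad\text{if }v=A_l.\tag{5}$$
Two rules follow.

- **(R1)** Every vertex agrees at $(b,b)$. The objects in (5) are then a marginal of $P_b$ and the function $p(b[l{:}z])/p(b)$.
- **(R2)** If $v$ is adjacent to $A_i$, its agreement at $(a,b)$ does not depend on $a_i$. Indeed, by Definition 3.3, the object in (5) does not depend on $a_i$ in either model.

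Fix $a,b$ with $a_{-S}=b_{-S}$.

Suppose first that $S=\{i\}$, and let $A_i=v_0,\dots,v_{2n+1}=Y_j$ be admissible. By (R1) and (R2), $v_1$ agrees at $(a,b)$. Lemma C.1 passes agreement to $v_3,v_5,\dots,Y_j$.

For general $S$, let $z\in\mathcal C$ be a vertex joined to every $A_i$, $i\in S$, by an admissible odd walk. We move the first argument from $b$ to $a$ one coordinate at a time. By (R1), $z$ agrees at $(b,b)$. Suppose it agrees at $(c,b)$, and take $i\in S$ with walk $A_i=v_0,\dots,v_{2n+1}=z$.

1. Since $z\in\mathcal C$, Lemma C.1 applies backwards along the walk. So $v_1$ agrees at $(c,b)$.
2. By (R2), $v_1$ agrees at $(c[i{:}a_i],b)$.
3. Applying Lemma C.1 forwards, $z$ agrees at $(c[i{:}a_i],b)$.

After $|S|$ rounds, $z$ agrees at $(a,b)$. Take $z=Y_j$.

In both cases $\nu^j_{a,b}=\tilde\nu^j_{a,b}$, and (1) gives (a). If instead $Y_j\notin\mathcal C$ and all walks end in $W-Z-Y_j$, take $z=W$ and apply Lemma C.1 once more. This proves the sufficiency claim in Section 6.

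**Necessity.** We use the following construction.

**Lemma C.2.** *Let $\lambda_v,\tilde\lambda_v\in\mathbb R^{d\times n_v}$ have rank $d$ for $v\in\mathcal C$. Suppose that*
$$\lambda_v^\top\lambda_w=\tilde\lambda_v^\top\tilde\lambda_w\quad\text{on every edge of }H\cap H'.\tag{6}$$
*Then there are linear Gaussian models in $\mathfrak M(H)$ and $\mathfrak M(H')$ with the same observed law and*
$$\mathbb E[Y_j\mid\mathrm{do}(a_S)]-\tilde{\mathbb E}[Y_j\mid\mathrm{do}(a_S)]=\sum_{i\in S}\big(\tilde\lambda_{Y_j}^\top\tilde\lambda_{A_i}-\lambda_{Y_j}^\top\lambda_{A_i}\big)a_i.$$

*Proof.* For $v\neq w$, put $\theta_{vw}=\lambda_v^\top\lambda_w$ on $H$, $\theta_{vw}=\tilde\lambda_v^\top\tilde\lambda_w$ on $H'$, and $\theta_{vw}=0$ elsewhere. This is consistent by (6). Define three block matrices:

- $Q$ is indexed by treatments, with off-diagonal blocks $-\theta_{vw}$ and diagonal blocks $\tau\,\mathrm{Id}$;
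- $\Sigma$ is indexed by outcomes, with off-diagonal blocks $\theta_{vw}$ and diagonal blocks $\tau\,\mathrm{Id}$;
- $R=(\theta_{Y_kA_i})_{k,i}$.

Let $\Lambda_A$ and $\Lambda_Y$ concatenate the treatment and outcome loadings. For large $\tau$, take independent vectors
$$\mathbf A\sim N(0,Q^{-1}),\qquad\xi\sim N(0,\mathrm{Id}_d),\qquad\varepsilon\sim N(0,\Sigma-\Lambda_Y^\top\Lambda_Y).$$
Specify the joint law of $(U,\mathbf A)$ by $U=\Lambda_A\mathbf A+\xi$; causally, $U$ is drawn first and then $\mathbf A$ given $U$. Set
$$\mathbf Y(a)=(R-\Lambda_Y^\top\Lambda_A)a+\Lambda_Y^\top U+\varepsilon.$$
Define the second model with $\tilde\lambda$ and the same $Q,\Sigma,R$. In both models $\mathbf Y\mid\mathbf A=a\sim N(Ra,\Sigma)$, so the observed laws coincide.

In the first model, the precision of $\mathbf A$ given $U$ is $Q+\Lambda_A^\top\Lambda_A$. The effect matrix is $R-\Lambda_Y^\top\Lambda_A$, and the error covariance is $\Sigma-\Lambda_Y^\top\Lambda_Y$. The block corresponding to any edge of $H$ vanishes, so the model respects $H$. Likewise the second respects $H'$. Both fall under case 2 of Proposition B.1. The formula for the effects follows because $U$ and $\mathbf A$ are centred. ∎

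Suppose (b) fails for $G=H\cap H'$, $s=A_i$ and $t=Y_j$. It suffices to satisfy (6) with $\lambda_t^\top\lambda_s\ne\tilde\lambda_t^\top\tilde\lambda_s$.

*The case $\mathcal C=\mathcal V$.* Take all $\lambda_v=1$. Let $D$ be the component of $t$, and put $\tilde\lambda_v=1$ outside $D$. If $s\notin D$, put $\tilde\lambda_v=-1$ on $D$. Otherwise $D$ is bipartite with $s,t$ on the same side. Put $\tilde\lambda_v=2$ on that side and $1/2$ on the other. Then (6) holds, and $\tilde\lambda_t\tilde\lambda_s\in\{-1,4\}$.

*General $\mathcal C$.* Take $d=2$ and $r=(3/5,4/5)^\top$. Put $\lambda_v=\mathrm{Id}_2$ for $v\in\mathcal C$. If $s\notin\mathcal C$, put $\lambda_s=\tilde\lambda_s=e_1$. If $t\notin\mathcal C$, put $\lambda_t=e_2$ and $\tilde\lambda_t=r$. All other vertices outside $\mathcal C$ get the zero column in both models.

It remains to define $\tilde\lambda$ on each component $D$ of the subgraph induced by $\mathcal C$. If $s\in\mathcal C$, its only *port* is $s$ itself, with *offset* 0. Otherwise its ports are its neighbours in $\mathcal C$, with offset 1. Define the ports of $t$ likewise.

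- If $D$ contains no port of $t$, put $\tilde\lambda_v=\mathrm{Id}_2$ on $D$.
- If $D$ contains a port of $t$ but none of $s$, put $\tilde\lambda_v=O$ on $D$, where $O$ is orthogonal and $Oe_2=r$.
- Suppose $D$ contains ports of both. A walk in $D$ from a port of $s$ to a port of $t$ extends to an admissible walk from $s$ to $t$. Its length plus the two offsets must therefore be even. Hence $D$ has no odd cycle. Label its sides $D_0,D_1$ so that one port of $t$ lies on the side given by its offset. Parity then places every port of $s$, and in turn every port of $t$, on the side given by its offset. With $B=[e_1\ r]$, put $\tilde\lambda_v=B$ on $D_0$ and $B^{-\top}$ on $D_1$.

Equation (6) holds inside $\mathcal C$ because $O^\top O=B^\top B^{-\top}=\mathrm{Id}_2$. It holds on edges from $s\notin\mathcal C$ or $t\notin\mathcal C$ into $\mathcal C$ because
$$r^\top O=e_2^\top,\qquad e_1^\top B^{-\top}=e_1^\top,\qquad r^\top B^{-\top}=e_2^\top.$$
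There is no edge $s-t$, since it would be an admissible odd walk. Every remaining edge has a zero loading at one end.

Finally, the first column of $\tilde\lambda_s$ is $e_1$, and the last column of $\tilde\lambda_t$ is $r$. The corresponding entry of $\tilde\lambda_t^\top\tilde\lambda_s$ is $3/5$, while that of $\lambda_t^\top\lambda_s$ is $0$. This argument did not use the hypothesis that $|S|=1$ or $Y_j\in\mathcal C$. ∎

### C.3 Proof of Theorem 4.6

**Sufficiency.** Take two models as in C.2, and let $D$ be the component of $Y_j$ in $G$. Since $D$ contains an odd cycle, any two of its vertices are joined by walks of both parities.

*Step 1: a unitary map.* Fix $a$, a vertex $w\in D$ and a probe $\psi$ at $w$. By Lemma 4.1, a neighbour of $w$ matches $(K_a^w\psi,\tilde K_a^w\psi)$. By Lemma C.1, so does every $v\in D$. Thus
$$\langle K_a^v\varphi,K_a^w\psi\rangle_a=\langle\tilde K_a^v\varphi,\tilde K_a^w\psi\rangle_a\quad\text{for all }v,w\in D,\tag{7}$$
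including $v=w$. Fix $b$. By (7) and completeness, $K^v_b\varphi\mapsto\tilde K^v_b\varphi$, for $v\in D$, extends to a single unitary map $T:L^2(\pi_b)\to L^2(\tilde\pi_b)$. It satisfies $T1=1$.

*Step 2: $T$ preserves joint laws.* The component $D$ contains a treatment and an outcome, hence an edge $A_l-Y_k$. Put $c=b[l{:}x]$. Let $f,g$ be images of bounded probes at $Y_k$. These images are the same at $b$ and at $c$. Equation (7) at $c$, together with (4), gives
$$\langle f\ell_{b,c},g\rangle_b=\langle\tilde f\tilde\ell_{b,c},\tilde g\rangle_b.$$
The functions $\tilde g=Tg$ are dense, so
$$T(f\ell_{b,c})=\tilde f\tilde\ell_{b,c}=\tilde f\,T\ell_{b,c}.$$
By completeness of $A_l$, the $\ell_{b,c}$ span a dense subspace as $x$ varies. Since $f$ and $\tilde f$ are bounded, $T(fh)=(Tf)(Th)$ for every $h\in L^2(\pi_b)$.

For any such bounded images $f_1,\dots,f_n$, the vectors $(f_1,\dots,f_n)$ and $(Tf_1,\dots,Tf_n)$ thus have the same mixed moments. Being bounded, they have the same law. Taking $L^2$ limits extends this to all $f_1,\dots,f_n\in L^2(\pi_b)$.

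*Step 3: $T$ maps responses to responses.* Let $a_{-S}=b_{-S}$. Apply the sufficiency argument of C.2 to the set of all treatments in $D$. It gives $\nu^j_{a,c}=\tilde\nu^j_{a,c}$ for every $c=b[l{:}x]$. By (4),
$$\langle m(\cdot,a),\ell_{b,c}\rangle_b=\langle\tilde m(\cdot,a),\tilde\ell_{b,c}\rangle_b.$$
Completeness of $A_l$ yields $Tm(\cdot,a)=\tilde m(\cdot,a)$. Step 2 now gives (a).

**Necessity.** If $D$ misses some $A_i$ with $i\in S$, then (1) is not identified, by Theorem 4.4. Since the laws in (a) determine (1), statement (a) fails.

If $D$ is bipartite, apply Lemma C.2 with all $\lambda_v=1$. Take $\tilde\lambda_v=2$ on the side of $Y_j$, $1/2$ on the other side, and $1$ outside $D$. For $a=b=0$ and $\varphi=\cos$,
$$m(U,0)=e^{-(\tau-1)/2}\cos\xi,\qquad\tilde m(\tilde U,0)=e^{-(\tau-4)/2}\cos2\xi,$$
with $\xi$ standard normal. These have different essential suprema, so (a) fails. ∎

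### C.4 Proof of Corollary 4.7

We have $H_M\cap H_{M'}=H_{M\cap M'}$. For these graphs, the Gaussian models of Lemma C.2 have diagonal conditional precision and diagonal error covariance. They therefore lie in the model of Remark 3.4, and both directions of Theorem 4.4 apply within that model.

If $I+J\ge5$, one clique contains a triangle. When $M\cap M'\ne\emptyset$ the graph is also connected, so Theorems 4.4 and 4.6 apply to all $S$ and $j$. When $M\cap M'=\emptyset$, no treatment is connected to an outcome.

In the identified case, taking $S=[I]$ identifies every $\nu^k_{a,b}$. The arrow $A_i\to Y_k$ is missing if and only if $\nu^k_{a,b}=\nu^k_{a[i:x],b}$ for all $a,b,x$. One direction is immediate. For the other, (4) and completeness of a treatment give $\kappa_k(E\mid\cdot,a)=\kappa_k(E\mid\cdot,a[i{:}x])$ almost everywhere, for each $E$ in a countable generating algebra. So the causal graph is identified.

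If $I=J=2$, the pair $(i,j)$ gives a walk of length one, and $(3-i,3-j)$ gives a walk of length three. Without both, the graph is contained in the four-cycle $A_i-A_{3-i}-Y_j-Y_{3-j}-A_i$. Every walk from $A_i$ to $Y_j$ is then even. ∎

For Remark 4.9, let $M'$ be the complement of $M$. Apply Lemma C.2 with all $\lambda_v=1$, and with $\tilde\lambda_v$ equal to $1$ on treatments and $-1$ on outcomes. The first model has effect coefficients $0$ on $M$ and $-2$ off $M$. The second has coefficients $2$ on $M$ and $0$ off $M$.

## D Estimation

**Proof of Proposition 5.1.** Let $K_q$ be the matrix of $K_a^{v_q}$, and let $\Pi=\operatorname{diag}(\pi_a)$. By Lemma 4.1, $\Gamma_a^{v_qv_{q'}}=K_q^\top\Pi K_{q'}$ whenever $|q-q'|=1$. At interior vertices $K_q$ is square, and invertible by completeness. The matrix product in (3) therefore telescopes to $K_0^\top\Pi K_{2n+1}$. By (4), its $(x,y)$ entry is
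$$\frac{p(a[i{:}x])}{p(a)}\,\nu^j_{a,a[i:x]}(\{y\}).$$
Multiplying by $p(a)$ and summing over $x$ and $a_{-i}$ gives (1). ∎
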